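# Recursion on Facets Is Slow in the Worst Case, Even with an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai's algorithm $\mathcal S_0$ (Random-Facet) chooses a facet through the current vertex, optimizes over it recursively, and repeats. We construct nondegenerate linear programs with $d$ variables and $O(d^2)$ constraints on which, from a suitable starting vertex, it makes $2^{\Omega(d)}$ pivot steps *however the facets are chosen*. For $d+m$ constraints with $m\le d^2$, the worst-case number of steps under the best possible choices is $\exp(\Theta(\sqrt m))$.

## 1 Introduction

In 1992 Kalai [8], and in a dual form Matoušek, Sharir and Welzl [13], obtained the first subexponential bounds for the simplex algorithm. The simplest of their algorithms, called $\mathcal S_0$ in [8], takes an expected $2^{O(\sqrt{m\log d})}$ pivot steps on a problem with $d$ variables and $n=d+m$ constraints. Much shorter monotone paths, of quasi-polynomial length, always exist [8, 9].

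Is this gap only the price of choosing facets blindly? Kalai observed that his more elaborate algorithms $\mathcal S_1$ and $\mathcal S_2$ are quasi-polynomial when an oracle makes their choices. He left open whether this holds for $\mathcal S_0$ [8, Section 3]. We show that it does not.

We minimize throughout. A problem is *nondegenerate* if its feasible polyhedron is simple and every nonempty face has a unique optimum. For a face $F$ and a vertex $v$ of $F$, the procedure $\mathrm{Solve}(F,v)$ is as follows.

> While $v$ is not the optimum of $F$:
>
> - If $\dim F=1$, pivot to the other end of $F$.
> - Otherwise choose a facet $G$ of $F$ containing $v$ and set $v:=\mathrm{Solve}(G,v)$. Then, optionally, if $v$ is not the optimum of $F$, pivot along the edge of $F$ that leaves $G$.
>
> Return $v$.

A *run* is any finite execution of this procedure, with arbitrary choices. Random choices without the optional pivot give $\mathcal S_0$. With the optional pivot they give Random-Facet in its usual form [5]. Kalai calls a method of choosing $G$ an *antipivot rule*, and reports Ziegler's observation that these rules make up Bland's "Algorithm A" [3].

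Let $f^*(d,n)$ be the number of pivot steps in a *shortest* run, maximized over all nondegenerate problems with $d$ variables and at most $n$ constraints and over all starting vertices.

**Theorem 1.** *There is an absolute constant $c>0$ such that for all $d,m\ge1$,*

$$\tfrac14\, 2^{\,c\min\{d,\sqrt m\}}\ \le\ f^*(d,d+m)\ \le\ 2(m+1)\,e^{\pi\sqrt{2m/3}}. \tag{1}$$

The main result is the lower bound. For $m\le d^2$ it says that an oracle can improve the exponent in Kalai's bound by a factor of at most $O(\sqrt{\log d})$.

The best lower bound in the literature for Random-Facet on linear programs is $2^{\tilde\Omega(n^{1/3})}$ in expectation, due to Friedmann, Hansen and Zwick [4, 5]. Theorem 1 gives $2^{\Omega(\sqrt n)}$ for *every* outcome of the random choices. It also applies to their one-permutation variant, for every permutation, and by duality [6] to the Sharir–Welzl algorithm.

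The construction goes roughly as follows. There are many *blocks*. Each is a point above a common convex polygonal curve, and the horizontal coordinates of the blocks have a prescribed sum. The curve has corners of levels $1,2,\dots,L$, on alternating sides of the origin and at shrinking scales.

Suppose that almost all blocks sit at the corner of level $q$. Choosing a facet then ties one of them to that corner. For two special numbers of tied blocks, these blocks contribute just their share to the sum. One more tied block creates a surplus, which sends all the untied blocks to the corner of level $q+1$. A descent of the recursion passes through both special numbers, so it meets the next level twice.

The upper bound is proved in Section 2. Sections 3 and 4 give the construction, and Section 5 counts the pivot steps.

## 2 The best facet first

Always choose a facet through $v$ whose optimum is best. The analysis uses Kalai's device of counting active facets, and holds with or without the optional pivots.

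Call a facet of $F$ *pending* at $v$ if it does not contain $v$ but contains a better vertex. Let $U(k,a)$ be one more than the largest number of steps made on a $k$-face from a vertex with at most $a$ pending facets. Put $U(k,a)=0$ for $a<0$. Clearly $U(1,a)\le2$.

Let $k\ge2$. The first recursive call has at most $a$ pending facets and returns the optimum $w$ of $G$. Suppose that $w$ is not the optimum of $F$. Then the edge leaving $G$ at $w$ is improving, and it lies in the other $k-1$ facets of $F$ through $w$.

No facet through $v$ contains a vertex better than $w$. So those $k-1$ facets were pending at $v$, as was every facet that is pending at either end of this edge. Hence

$$U(k,a)\le U(k-1,a)+U(k,a-k+1).$$

By induction, $U(k,a)$ is at most twice the number of partitions with sum at most $a$ and parts at most $k-1$. Initially $a\le m$. The classical bound $e^{\pi\sqrt{2j/3}}$ on the number of partitions of $j$ gives the upper bound in (1).

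## 3 How to make every choice bad: the construction

We first describe an auxiliary polyhedron $Q$. Fix $L\ge1$ and put

$$N=10^5L,\qquad \rho=12N,\qquad \delta=\rho^{-L-1}.$$

Let $\omega>0$ be sufficiently small in terms of $L$. In this section the constants in $O(\cdot)$ depend only on $L$.

The variables are $N$ *blocks* $(h_i,u_i)$ and the *controls* $x_p,y_p$ for $1\le p\le L$. We also use the constants $x_0=y_0=3$. Put

$$t_p(h)=(-\rho)^ph,\qquad R_p=-\frac{400}{N}\sum_{0\le r<p}\omega^ry_r .$$

For $0\le p\le L$ there are four *lines of level $p$*. With $t=t_p(h)$, they are

$$\begin{aligned}
A_p(h)&=R_p+\omega^p(11t-x_p-8),\\
B_p(h)&=R_p+\omega^p(9t+x_p-8),\\
C_p(h)&=R_p+\omega^p(8t+2x_p-8-\delta),\\
D_p(h)&=R_{p+1}+\omega^p(t-45\rho^{-2}).
\end{aligned}$$

The polyhedron $Q$ is defined by the inequalities $u_i\ge\ell(h_i)$ for every block $i$ and every line $\ell$, the *bounds* $1\le y_p\le3$ and $x_p\ge y_p$, and the equation

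$$\sum_i h_i=90\sum_{p=1}^L(-\rho)^{-p}. \tag{2}$$

The objective function is $\sum u_i$. We write $s_\gamma$ for the slack of an inequality $\gamma$.

The pairs $(A_p,B_p)$, $(B_p,C_p)$ and $(C_p,D_p)$ meet, respectively, at

$$t_p=x_p,\qquad t_p=x_p-\delta,\qquad t_p=\tfrac17\left(8+\delta-2x_p-400y_p/N-45\rho^{-2}\right). \tag{3}$$

Under the bounds these three numbers are strictly decreasing. So *two lines of one level can both be tight for a block only if they are consecutive*. If $x_p\le3$, all three numbers lie in $[0.28,3]$.

For $p\ge2$, the lines $D_{p-2}$ and $A_p$ meet where

$$\rho^{-2}(t_p-45)=-400\,\omega y_{p-1}/N+\omega^2(11t_p-x_p-8). \tag{4}$$

Thus $t_p-45$ is there an affine function of the controls, all of whose coefficients are $O(\omega)$.

**Lemma 2.** *Suppose that the bounds hold, that all $x_r\le40$, and that $x_r\le3$ for $r<p$. If $0.1\le t_p(h)\le46$, then at $h$ every line of a level other than $p$, except possibly $D_{p-2}$, is strictly below $D_p$. If also $t_p(h)\le44$, there is no exception.*

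**Proof.** We have $D_p(h)\ge R_{p+1}+0.09\,\omega^p$, while every line of a higher level has value $R_{p+1}+O(\omega^{p+1})$.

Let $r<p$. Then $D_p(h)=R_{r+1}+O(\omega^{r+1})$. Since $|t_r(h)|\le46/\rho$ and $x_r\le3$, the lines $A_r,B_r,C_r$ have values at most $R_{r+1}-\omega^r$. Outside the exceptional case, $t_r(h)\le44\rho^{-2}$, so $D_r(h)\le R_{r+1}-\rho^{-2}\omega^r$. ∎

A *stage* $\Gamma$ of level $q$, where $1\le q\le L$, gives each block one of the following roles. Each role has a list of *admissible* lines.

| Role | Number of blocks | Admissible lines |
|---|---|---|
| frozen at level $p$, for $1\le p<q$ | $k_p$ | $A_p,B_p,C_p$ |
| parked at level $p$, for $2\le p\le q$ | $\pi_p\in\{0,1\}$ | $D_{p-2},A_p$ |
| carrier | $1$ | $A_{q-1},B_{q-1},C_{q-1},D_{q-1}$ |
| free | $M$ | $A_q,B_q$ |

We put $\pi_1=0$ and require that

$$k_pb_p+45\pi_p=90\quad\text{for some } b_p\in\{1,3\}\qquad(1\le p<q). \tag{5}$$

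At most $91L$ blocks are not free, so $M\ge0.999N$.

The admissible bounds are $x_p\ge y_p$ for $p\le q$ and, for $p<q$, the bound on $y_p$ that is tight at $y_p=b_p$. The carrier's lines $A_{q-1},B_{q-1},C_{q-1}$ are called *holding*. The controls $x_1,y_1,\dots,y_{q-1},x_q$ are *live*, and the others are *dormant*. The *default* value of a dormant $x_p$ is $4$, and that of a dormant $y_p$ is $2$.

A *frame* $T$ of $\Gamma$ consists of all the admissible bounds except $x_q\ge y_q$, together with two consecutive lines from the list of each block. The first of the two is its *outer* line, and the second its *inner* line. Let $\gamma^*$ be the outer line of the carrier.

**Lemma 3.** *Let $T$ be a frame of a stage of level $q$.*

*(a) On the hyperplane (2) there is an identity*

$$\sum_iu_i=\mu+\sum_{\gamma\in T}a_\gamma s_\gamma \tag{6}$$

*with constant coefficients. Here $a_{\gamma^*}<0$, and $a_\gamma>0$ unless $\gamma$ is the outer line of a block that is not free.*

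*(b) There is $s_0>0$ with the following property. Given $0\le s\le s_0$ and values of the dormant controls within $0.1$ of their defaults, $Q$ has a point with these values at which $s_{\gamma^*}=s$ and the rest of $T$ is tight. Its live controls depend only on $s$ and are at most $40$, and all its $u_i$ are at most $23$. For $s=0$, no inequality outside $T$ is tight.*

*(c) Let $Z$ be the set of points of $Q$ where $T\setminus\{\gamma^*\}$ is tight and the dormant controls have their default values. At each point of $Z$ all tight inequalities are admissible, all $u_i\le23$, and $x_q\ge y_q$ is not tight together with a holding line.*

**Proof.** (a) Let $\lambda\in(9,11)$ be a number to be chosen below. By (2), $\sum u_i$ differs by a constant from $\sum(u_i-\lambda\omega^qt_q(h_i))$.

Let $\ell,\ell'$ be the outer and inner lines of block $i$. Their intersection $(H_i,U_i)$ is an affine function of the live controls. Choose $a+a'=1$ so that $a\ell+a'\ell'$ has the same slope as $\lambda\omega^qt_q$. Then

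$$u_i-\lambda\omega^qt_q(h_i)=a\,(u_i-\ell(h_i))+a'\,(u_i-\ell'(h_i))+U_i-\lambda\omega^qt_q(H_i).$$

For a free block $a,a'>0$, because $9<\lambda<11$. For a frozen block or the carrier, the two slopes have the same sign, $\ell$ is the steeper line, and the slope of $\lambda\omega^qt_q$ is negligible compared with both. So $a<0<a'$. For a parked block $a'=1+O(\omega)$.

It remains to examine $G=\sum_i(U_i-\lambda\omega^qt_q(H_i))$. At the first two corners in (3), $U_i=R_p+\omega^p(10x_p+\text{const})$. So each free block contributes $\omega^q(10-\lambda)$ to the coefficient of $x_q$ in $G$. By (4), a block parked at level $q$ contributes $\omega^q(-1+O(\omega))$, and no other block contributes. We choose $\lambda=10-\pi_q/M+O(\omega)$ so that this coefficient vanishes. Then

$$G=\text{const}+\sum_{1\le p<q}\omega^p(\alpha_px_p-\beta_py_p).$$

Up to $O(\omega)$, the contributions to these coefficients are as follows.

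- To $\alpha_p$: $10$ from each block frozen at level $p$; $-1$ from a block parked at level $p$; and $0$, $10$ or $-2/7$ from the carrier.
- To $\beta_p$: $400/N$ from each free block; $0$ or $400/N$ from each frozen or parked block; and between $0$ and $500/N$ from the carrier.

Hence $|\alpha_p-10k_p|\le11$ and $|\beta_p-400|\le1$. Write

$$\alpha_px_p-\beta_py_p=\alpha_p(x_p-y_p)+(\alpha_p-\beta_p)y_p .$$

If $b_p=3$, then $k_p\in\{15,30\}$ and $0<\alpha_p<\beta_p$. If $b_p=1$, then $k_p\in\{45,90\}$ and $\alpha_p>\beta_p$. In both cases this expression is a constant plus a positive combination of the slacks of the two admissible bounds of level $p$. This proves (a).

(b) Impose equality in $T\setminus\{\gamma^*\}$, and let $t$ be the value of $t_{q-1}$ at the carrier. A block frozen at level $p$ has $t_p\in\{b_p,b_p-\delta\}$, a parked block satisfies (4), and a free block has $t_q=x_q$.

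Multiply (2) by $(-\rho)^q$. By (5), the blocks frozen or parked at levels $p<q$ cancel the corresponding terms on the right, with total error less than $1$. What remains is

$$(M+O(\omega))\,x_q=\rho t+\theta,\qquad |\theta|\le100. \tag{7}$$

If $\gamma^*$ is also tight, then $0.28\le t\le3$, so $3.3<x_q<37$. By (3) and Lemma 2, all inequalities outside $T$ hold strictly. Also all $u_i\le22$. Since $T$ involves no dormant control, (b) follows by continuity.

(c) The carrier lies on its inner line and not below its outer line, so $t\le3$. Also $x_q\ge y_q=2$. By (7), $x_q<37$ and $t>0.16$. Now (3) and Lemma 2 show that only admissible inequalities are tight. The bound on $u_i$ holds as before.

If $x_q=2$, then (7) gives $t<0.17$. This is less than all three numbers in (3), so no holding line is tight. ∎

## 4 Hiding the controls

Lemma 3 keeps the dormant controls away from their bounds. This matters, because an oracle that could fix such a bound would disable a later level. But (6) does not involve these controls, so nothing yet keeps them there at a vertex. We therefore spread the controls over all the blocks, in such a way that any $2L$ blocks can operate them. This is the familiar erasure property of Vandermonde matrices.

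Fix $\omega$. Let $\kappa>0$ be small and put $\eta=\kappa^{2L+1}$. From now on the constants in $O(\cdot)$ may depend on $L$ and $\omega$, but not on $\kappa$.

The polyhedron $P$ has variables $h_i,w_i,\tau_i$ for $1\le i\le N$, subject to (2). The controls are now affine functions of $\tau$, given by

$$(x_1-4,\ y_1-2,\ \dots,\ x_L-4,\ y_L-2)=(z_1,\dots,z_{2L}),\qquad z_k=\kappa^k\sum_{i=1}^N i^k\tau_i. \tag{8}$$

The inequalities of $P$ are the bounds, the *cap* $\sum w_i\le30N$, and

$$w_i\ge\ell(h_i)+\eta\tau_i,\qquad w_i\ge\ell(h_i)-\eta\tau_i \tag{9}$$

for every block $i$ and line $\ell$. The objective function is $\sum w_i$.

The *parent* of each inequality in (9) is $u_i\ge\ell(h_i)$, and a bound is its own parent. Setting $u_i=w_i-\eta|\tau_i|$ maps $P$ into $Q_0=Q\cap\{\sum u_i\le30N\}$. Under this map

$$\sum w_i=\sum u_i+\eta\|\tau\|_1, \tag{10}$$

and the slack of an inequality in (9) exceeds that of its parent by an amount between $0$ and $2\eta|\tau_i|$.

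The set $Q_0$ is compact. Indeed, by (2), the slacks of $D_0$ add up to $\sum u_i$ plus a constant, so they are bounded. Since $A_0-D_0=10h+\text{const}$, the $h_i$ are bounded above, and by (2) also below. So the $u_i$ are bounded, and the lines $B_p$ bound the $x_p$. It follows that $P$ is a polytope, on which all slacks are $O(1)$.

Finally, tighten every inequality of $P$ by a generic amount at most $\zeta$, and change the objective coefficients by generic amounts at most $\zeta$. Here $\zeta$ is sufficiently small in terms of $\kappa$. We obtain a nondegenerate problem with feasible polytope $P'\subseteq P$. For a set $S$ of its inequalities, let $F(S)$ be the face where they are all tight.

Let $\Gamma$ be a stage of level $q$. A set $S$ *touches* block $i$ if it contains one of the inequalities (9) for $i$. Its *weight* is the number of free blocks that it touches. Call $S$ *$\Gamma$-proper* if:

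- each member has an admissible parent which is not holding;
- the parents include $A_p$ or $B_p$ for each block frozen at level $p$, and $D_{p-2}$ for each block parked at level $p$.

Call a vertex of $P'$ *$\Gamma$-regular* if all its tight inequalities have admissible parents, and these parents do not include both $x_q\ge y_q$ and a holding line. In particular, the cap is not tight at such a vertex.

We use Hoffman's theorem [7]: for each matrix there is a constant $H$ such that, for every solvable system of inequalities with this matrix, a point that violates none of them by more than $\varepsilon$ is within $H\varepsilon$ of a solution.

**Lemma 4.** *Let $S$ be $\Gamma$-proper, of weight at most $90$, and not containing $x_q\ge y_q$. Let $e$ be an inequality with a holding parent, and suppose that $F(S\cup\{e\})$ is nonempty. Let $v$ be its optimum, and let $vv'$ be the edge of $F(S)$ that leaves $e$. Then $v$ and $v'$ are $\Gamma$-regular.*

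**Proof.** At $v$, the parents of $S\cup\{e\}$ have slacks at most $\zeta$. As $Q_0$ is compact and $\zeta$ is small, they are all tight at some point of $Q$. So in each block there are at most two of them, and two must be consecutive in its list. We can therefore choose a frame $T$ containing all these parents, in which the outer line of every block that is not free is one of them. Then $\gamma^*$ is the parent of $e$.

Let $v(s)$, for $0\le s\le\sigma$, be the point of the edge where $e$ has slack $s$ in $P'$. Here $\sigma=O(1)$. The objective function is a constant plus a linear combination of the slacks that vanish at $v$, and the coefficients outside $S\cup\{e\}$ are positive. Hence $v(s)$ is optimal among the points of $F(S)$ where $e$ has slack $s$.

Let $s\le\min\{\sigma,s_0\}$ and $k=2q-1$. Choose $k$ blocks not touched by $S\cup\{e\}$. The matrix $(i^r)$, where $i$ ranges over these blocks and $1\le r\le k$, is nonsingular. So some $\tau$ supported on these blocks, with $\|\tau\|_1=O(\kappa^{-k})$, gives the live controls their values from Lemma 3(b). By (8), the dormant controls are then within $O(\kappa)$ of their defaults.

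Lemma 3(b) and the rule $w_i=u_i+\eta|\tau_i|$ now give a point of $P$ at which $S$ is tight and $e$ has slack $s$. By (6) and (10), its objective value is

$$\mu+a_{\gamma^*}s+O(\eta\kappa^{-k}). \tag{11}$$

The corresponding system for $P'$ is solvable, since $v(s)$ solves it. By Hoffman's theorem and the smallness of $\zeta$, the value of $\sum w_i$ at $v(s)$ is also at most (11).

Now apply (6) and (10) at $v(s)$ itself. There $s_{\gamma^*}\le s+\zeta$, and the outer lines of the frozen and parked blocks have slacks at most $\zeta$. All the other slacks in (6) have positive coefficients. Comparison with (11) gives

$$\|\tau\|_1=O(\kappa^{-k}),\qquad s_\gamma=O(\eta\kappa^{-k})\quad\text{for }\gamma\in T\setminus\{\gamma^*\}. \tag{12}$$

Given the first estimate, the second is equivalent to the same estimate for the inequalities of $P$ with parent $\gamma$. Their slacks and $\tau$ are affine along the edge. Since $\sigma/\min\{\sigma,s_0\}=O(1)$, the estimates (12) extend to the entire edge.

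So at both $v$ and $v'$ the slacks of $T\setminus\{\gamma^*\}$ are $O(\kappa)$, and the dormant controls are within $O(\kappa)$ of their defaults.

Suppose that regularity failed for a sequence of values $\kappa\to0$. There are finitely many choices of $\Gamma$, $T$ and the set of inequalities tight at the offending vertex, so we may take these to be fixed. By compactness, a subsequence of the images of these vertices converges to a point of $Z$. The cap is not tight, because $\sum w_i\le23N+o(1)$. The parents of all the tight inequalities are tight at the limit point. This contradicts Lemma 3(c). ∎

**Lemma 5.** *Let $S$ be $\Gamma$-proper, of weight at most $90$, and let $v$ be a $\Gamma$-regular vertex of $F(S)$. Then $\dim F(S)\ge2$, and $v$ is not the optimum of $F(S)$.*

**Proof.** We can increase $w_i$ in any untouched block, which gives the first claim.

Let $j$ be the carrier and $i$ an untouched free block. Decrease $t_{q-1}(h_j)$ at rate $1$ and $w_j$ at rate $\omega^{q-1}$, and change $h_i$ so as to preserve (2). For the carrier, the slacks belonging to $D_{q-1}$ stay fixed and those belonging to holding lines increase. For block $i$, the coordinate $t_q(h_i)$ decreases at rate $\rho$, so the slacks belonging to $A_q$ and $B_q$ increase.

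No other tight inequality is affected. So a small move stays in $F(S)$ and improves the objective function. ∎

## 5 Why every run is long

A *moment* of a run is a test of the while-condition in some call. We denote it by $(S,v)$, where $F(S)$ is the face of that call and $v$ is the current vertex.

**Lemma 6.** *Let $\Gamma$ be a stage of level $q$. Let $(S,v)$ be a moment of a run on $P'$, with $S$ $\Gamma$-proper of weight $0$ and $v$ $\Gamma$-regular. Then at least $2^{L-q}$ pivot steps are made between this moment and the end of the call on $F(S)$.*

**Proof.** We use downward induction on $q$. For $q=L$ the claim follows from Lemma 5. Let $q<L$.

Consider the moments from $(S,v)$ to the end of the call, including those of nested calls. Call such a moment $(S',v')$ *good* if $S'$ is $\Gamma$-proper of weight at most $90$ and $v'$ is $\Gamma$-regular. Take the last good moment $(S',v')$. By Lemma 5, the run now chooses a facet, given by an inequality $e$ that is tight at $v'$.

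Suppose that the parent of $e$ is holding. Since $v'$ is regular, $S'$ does not contain $x_q\ge y_q$. By Lemma 4, the next moment of the call on $F(S')$ is good, whether or not the optional pivot is made. This is a contradiction.

So $S'\cup\{e\}$ is $\Gamma$-proper. The first moment of the new call has the same vertex $v'$ and is not good, so this set has weight $91$. The calls now in progress therefore give a chain

$$S=S_0\subset S_1\subset\dots\subset S_r=S'\cup\{e\}$$

of $\Gamma$-proper sets, whose weights rise from $0$ to $91$ in steps of at most one.

For $b\in\{1,3\}$, let $S^b$ be the last set in the chain with weight $(90-45\pi_q)/b$. Let $e_b$ be the inequality added next. It belongs to a free block not touched by $S^b$. Define a stage $\Gamma_b$ of level $q+1$ by the following changes of role.

- The free blocks touched by $S^b$ are frozen at level $q$, with $b_q=b$.
- The old carrier is parked at level $q+1$ if $S^b$ touches it, and becomes free otherwise.
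- The block of $e_b$ is the new carrier.

Condition (5) holds by the choice of the weight. Any member of $S^b$ that belongs to the old carrier has parent $D_{q-1}$. So $S^b$ is $\Gamma_b$-proper of weight $0$. It does not contain $x_{q+1}\ge y_{q+1}$. The parent of $e_b$ is $A_q$ or $B_q$, which is holding for $\Gamma_b$.

By Lemma 4, after the call on $F(S^b\cup\{e_b\})$ returns, the next moment of the call on $F(S^b)$ has a $\Gamma_b$-regular vertex. By induction, the rest of that call makes at least $2^{L-q-1}$ pivot steps.

The set $S^1$ has larger weight than $S^3$, so the call on $F(S^1)$ takes place within the call on $F(S^3\cup\{e_3\})$. The two periods that we counted are therefore disjoint, and together they contain at least $2^{L-q}$ steps. ∎

**Proof of the lower bound in Theorem 1.** Let $\Gamma$ be the stage of level $1$ with carrier $1$ and all other blocks free. Let $e$ be the inequality $w_1\ge A_0(h_1)+\eta\tau_1$.

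We first check that $F(\{e\})$ is nonempty. Take the frame with $\gamma^*=A_0$, and lift the point of Lemma 3(b) with $s=0$ to $P$, as in the proof of Lemma 4. Increase $w_i$ slightly for all $i\ne1$. Then increase $h_1$ and $\tau_1$ by much smaller amounts, adjusting $h_2$ to preserve (2) and $w_1$ to keep $e$ tight. At the resulting point only $e$ is tight, so this facet survives the passage to $P'$.

Start at the optimum of $F(\{e\})$. It is $\Gamma$-regular by Lemma 4 with $S=\emptyset$. By Lemma 6, every run makes at least $2^{L-1}$ pivot steps.

The polytope $P'$ has dimension $3N-1$ and is defined by $8(L+1)N+3L+1$ inequalities. Given $d$ and $m$, put $L=\lfloor10^{-6}\min\{d,\sqrt m\}\rfloor$. If $L=0$, the bound is trivial. Otherwise $P'$ has dimension at most $d$ and at most $m$ inequalities.

Raise the dimension to $d$ by adding nonnegative variables with positive costs, initially zero. They remain zero on every monotone path. Suppressing the choices of their facets turns a run on the enlarged problem into a run on $P'$ with the same pivot steps. This proves (1) with $c=10^{-6}$. ∎

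## 6 Other routes to lower bounds

Our use of moving facets and widely separated scales descends from Klee and Minty [10] and from the deformed products of Amenta and Ziegler [1].

Matoušek [12] showed that the subexponential analysis of Random-Facet is essentially tight for abstract LP-type problems. Friedmann, Hansen and Zwick [4, 5] obtained actual linear programs by making the algorithm simulate a randomized counter. Both arguments bound an expectation over the random choices.

The result closest in spirit to ours is that of Black and Xue [2]. They construct polytopes with $O(d^2)$ facets on which every coherent monotone path is exponentially long, so that no choice of shadow helps the shadow simplex method. Labbé, Manneville and Santos [11] give exponential lower bounds for combinatorial segments, another recursively defined family of paths.

## 7 Open Problems

1. Find the right constant in the exponent of (1).
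2. Does the lower bound persist if a call may pass directly to a face of codimension $k$, as in Kalai's rules $\mathcal D(r)$? Our proof needs the weights in the chain to rise one at a time.
3. Are there examples of the same kind among network flow problems?

## 8 Concluding Remarks

1. Theorem 1 concerns recursion on facets. It gives no lower bound on the shortest monotone path, and it does not cover Bland's smallest-subscript rule. We have not estimated the bit size of the coefficients.

2. Kalai's algorithm $\mathcal S_2$ differs from $\mathcal S_0$ by a first stage, which reaches many facets before one of them is chosen. With an oracle, $\mathcal S_2$ is quasi-polynomial [8]. Theorem 1 shows that this fails when the first stage is deleted.
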